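# A Short Proof of the Cross-Validation Oracle Inequality for Bounded Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2023) shows that a cross-validated series estimator of a conditional density has risk at most $1+a$ times that of the best of $p$ candidates, plus a multiple of $\log p/n_V$, where $n_V$ is the size of a validation fold. We prove this in two short steps, with an explicit constant and with no variance bound for the loss, concentration inequality, or tail integration. We assume that the true density and the candidates are uniformly bounded, and that the candidates have uniformly bounded squared integrals in the outcome variable. The last condition is automatic if the candidates are densities, as the original proof takes them to be, or if the dominating measure is finite. An example shows that it cannot be dropped and that the constant must depend on the uniform bound. If the selected estimators are projected before averaging, the uniform bound alone suffices.

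**Keywords:** Conditional Density; Cross-Validation; Exponential Moment; Oracle Inequality

**JEL Classification Codes:** C13; C14

## 1 Introduction

A conditional density $f(y|x)$ describes how the whole distribution of an outcome $Y$ responds to covariates $X$. When there are many covariates, it is convenient to expand $f$ in an orthonormal basis in $y$ and to estimate each coefficient by a regression on $X$ (Izbicki and Lee (2017)). One must then decide where to cut off the series. Zhang (2023) chooses the cutoff by $K$-fold cross-validation and averages the $K$ resulting fits. The main guarantee for this estimator, Theorem 3.1 of that paper, is an oracle inequality. Our purpose is to give it a simpler proof.

The literature offers two general routes to such inequalities. Both start from the excess loss $G$ of a candidate and need a bound on its range or tails, together with a variance bound of the form $E[G^2]\le cE[G]$. The first route continues with Bernstein's inequality, a union bound, and an integration of the tail. It is taken by van der Vaart et al. (2006), Lecué and Mitchell (2012), and Zhang (2023). The second route, the shortest we know of, converts the two bounds on $G$ into a bound on $E[e^{-\lambda G}]$ and then applies Jensen's inequality. See van Erven et al. (2015), Wu et al. (2022), and Grünwald et al. (2023). This avoids the tail integration, but the bounds on $G$ must still be proved and converted.

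Closest to our argument are results on aggregating *unconditional* densities. Juditsky et al. (2008) and Dalalyan and Tsybakov (2012) work directly with exponential moments of loss differences. Bellec (2017) uses the bound on the true density to absorb the fluctuation of the linear part of the loss into a squared distance. We borrow both ideas. These papers study other estimators, and in their density problem the quadratic part of the loss is deterministic. For conditional densities it depends on $X$ and fluctuates as well.

Our observation is that this second fluctuation needs no separate treatment. For numbers $0\le f\le M$, $|g|\le M$ and $0<\lambda\le 1/(4M)$,

$$
f e^{2\lambda(g-f)}\le f+\lambda(g^2-f^2)-\lambda(1-4\lambda M)(g-f)^2 .
$$

After integration in $y$, the first two terms on the right become $1+u$, where $u$ is exactly the quadratic part of $\lambda G$. That part contributes a factor $e^{-u}$ to $e^{-\lambda G}$, and $e^{-u}(1+u)\le1$. What remains is a negative multiple of the estimation error. The standard Jensen argument for a finite maximum (Boucheron et al. (2013), Section 2.5) then finishes the proof.

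Section 2 defines the estimator, states the results, and compares our hypotheses with the original ones. Section 3 concludes. The proofs are in the appendix, and Section A.1 alone is the complete proof of the oracle inequality.

## 2 Conditional Density Estimation

### 2.1 Setup

Let $\{(Y_i,X_i)\}_{i=1}^n$ be i.i.d. copies of $(Y,X)\in\mathbf Y\times\mathbf X$. Suppose that $Y$ has a conditional density $f(y|x)$ given $X=x$ with respect to a $\sigma$-finite measure $\nu$. Error is measured in the norm

$$
\|g\|_H^2:=\iint g^2(y|x)\,d\nu(y)\,dP_X(x).
$$

Let $\{\phi_l\}_{l\ge1}$ be an orthonormal basis of $L^2(\nu)$, and let $\hat h_l(x)$ be any estimator of $E[\phi_l(Y)|X=x]$, jointly measurable in $x$ and the training data. The candidates are

$$
\hat f_j(y|x):=\sum_{l=1}^j\hat h_l(x)\phi_l(y),\qquad 1\le j\le p. \tag{1}
$$

### 2.2 Cross-Validated Estimator

Partition $\{1,\dots,n\}$ into $K\ge2$ folds $V_1,\dots,V_K$ of size $n_V=n/K$. Write $\hat f_{jk}$ for candidate $j$ trained on the $n_T=n-n_V$ observations outside $V_k$. Its distribution does not depend on $k$, and $\hat f_j^{(n_T)}$ denotes a generic copy. With the loss

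$$
Q((y,x),g):=\int g^2(t|x)\,d\nu(t)-2g(y|x),
$$

the cutoff and the estimator of Zhang (2023) are

$$
\hat\jmath\in\arg\min_{1\le j\le p}\ \sum_{k=1}^K\sum_{i\in V_k}Q((Y_i,X_i),\hat f_{jk}),
\qquad
\bar f:=\frac1K\sum_{k=1}^K\hat f_{\hat\jmath k}. \tag{2}
$$

Ties may be broken by any measurable rule.

### 2.3 Theoretical Results

**Assumption 2.1 (Bounds).** *There are constants $M$ and $B$ such that, for all $j,k,y,x$, (i) $f(y|x)\le M$ and $|\hat f_{jk}(y|x)|\le M$; (ii) $\int\hat f_{jk}^2(t|x)\,d\nu(t)\le B$.*

Part (ii) follows from part (i) in the usual cases. If the candidates are densities, take $B=M$. If $\nu$ is finite, take $B=M^2\nu(\mathbf Y)$. The second case allows candidates with negative values, and it includes every basis that contains a constant function, such as the cosine basis.

**Theorem 2.1.** *Suppose Assumption 2.1 holds. Then for every $a>0$,*

$$
E\big[\|\bar f-f\|_H^2\big]\le(1+a)\min_{1\le j\le p}E\big[\|\hat f_j^{(n_T)}-f\|_H^2\big]+C\,\frac{\log p}{n_V},
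\qquad C=\frac{(1+a)^2}{a}(4M+B). \tag{3}
$$

This is the inequality of Theorem 3.1 in Zhang (2023), with the same estimator, leading factor, and order of remainder. The statement printed there differs in two respects: it lists only part (i) of Assumption 2.1, and it describes $C$ as depending only on $a$. The proof there, however, carries $M$ in the constant and uses that $(\hat f_j+f)/2$ is a density (Appendix A.3, Steps 3 and 4). That property gives $\int|\hat f_j|\,d\nu\le3$, so part (ii) holds with $B=3M$.

Theorem 2.1 therefore covers every case reached by the original proof, and also all bounded signed candidates when $\nu$ is finite. The next result shows that no proof can remove either difference.

**Proposition 2.1.** *For each $M>0$ there are a Radon measure $\nu$ on $\mathbf R$, an orthonormal basis of $L^2(\nu)$, and a distribution of $(Y,X)$ on $\mathbf R^2$ with the following property. For every integer $L\ge1$ and every $n$ divisible by $K$, there are $p=2L$ candidates of the form (1), satisfying Assumption 2.1(i), such that*

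$$
\min_{1\le j\le p}E\big[\|\hat f_j^{(n_T)}-f\|_H^2\big]=0
\qquad\text{and}\qquad
E\big[\|\bar f-f\|_H^2\big]\ge\frac{ML}{32n}.
$$

*When $L=1$, the candidates are densities.*

Taking $L=1$ shows that $C$ must grow at least linearly in $M$, even for proper densities. Taking $L=n$ with $K$ fixed gives a risk of at least $M/32$ while $\log p/n_V\to0$. Thus (3) fails under part (i) alone, whatever the constant.

Part (i) does suffice after a correction of the kind studied by Gajek (1986) and suggested as post-processing by Zhang (2023). Let $\Pi$ be the projection in $L^2(\nu)$ onto the closed convex set

$$
S:=\Big\{h\in L^2(\nu):h\ge0,\ \int h\,d\nu\le1\Big\},
$$

applied for each $x$ separately.

**Theorem 2.2.** *Suppose Assumption 2.1(i) holds, and let $\hat\jmath$ be as in (2). Then for every $a>0$, inequality (3) holds with $K^{-1}\sum_k\Pi\hat f_{\hat\jmath k}$ in place of $\bar f$ and with $C=5M(1+a)^2/a$.*

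## 3 Conclusion

Under Assumption 2.1, the oracle inequality follows from one pointwise inequality and Jensen's inequality. The selection step is standard. The saving comes before it: the range bound, the variance bound, and their conversion into an exponential bound are replaced by a single integration in $y$. The proof of Theorem 2.1 never uses the series form (1), so it applies to any finite family of conditional density estimators satisfying the same bounds.

## A Proofs

### A.1 Proof of Theorem 2.1

Define $\lambda>0$ by

$$
1-\lambda(4M+B)=\frac1{1+a}, \tag{4}
$$

so that $4\lambda M<1$ and $C=(1+a)/\lambda$. We use $1+t\le e^t$ for all $t$, and $e^t\le1+t+t^2$ for $|t|\le1$.

**Step 1: One Candidate, One Observation**

Fix a nonrandom $g$ with $|g|\le M$ and $\int g^2d\nu\le B$, and let $G_g:=Q(\cdot,g)-Q(\cdot,f)$. All integrals below are in $y$, at $x=X$. Put

$$
u:=\lambda\int(g^2-f^2)\,d\nu\le\lambda B,\qquad d:=\int(g-f)^2d\nu .
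$$

Then $\lambda G_g=u-2\lambda(g-f)(Y|X)$ and $E[d]=\|g-f\|_H^2$. The identity $2f(g-f)=(g^2-f^2)-(g-f)^2$ gives $E[G_g|X]=d$. Since $|2\lambda(g-f)|\le1$ and $0\le f\le M$, the same identity gives

$$
\begin{aligned}
fe^{2\lambda(g-f)}&\le f+2\lambda f(g-f)+4\lambda^2M(g-f)^2\\
&=f+\lambda(g^2-f^2)-\lambda(1-4\lambda M)(g-f)^2 .
\end{aligned}
$$

Integrate in $y$ and multiply by $e^{-u}$:

$$
E\big[e^{-\lambda G_g}\,\big|\,X\big]\le e^{-u}\big(1+u-\lambda(1-4\lambda M)d\big)\le1-\frac{\lambda d}{1+a}. \tag{5}
$$

The second inequality holds because $e^{-u}(1+u)\le1$ and, by (4),

$$
(1-4\lambda M)e^{-u}\ge(1-4\lambda M)(1-\lambda B)\ge\frac1{1+a}.
$$

Taking expectations over $X$ and using $1+t\le e^t$, we obtain

$$
E[G_g]=\|g-f\|_H^2,\qquad E\big[e^{-\lambda G_g}\big]\le\exp\Big(-\frac{\lambda\|g-f\|_H^2}{1+a}\Big). \tag{6}
$$

**Step 2: Selection**

Define the bounded random variables

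$$
r_{jk}:=\|\hat f_{jk}-f\|_H^2,\qquad
\hat r_{jk}:=\frac1{n_V}\sum_{i\in V_k}G_{\hat f_{jk}}(Y_i,X_i),\qquad
W_{jk}:=\lambda n_V\Big(\frac{r_{jk}}{1+a}-\hat r_{jk}\Big).
$$

Given the data outside $V_k$, the function $\hat f_{jk}$ is fixed and the observations in $V_k$ are i.i.d. Hence (6) gives $E[\hat r_{jk}]=E[r_{jk}]$ and $E[e^{W_{jk}}]\le1$. By Jensen's inequality, for each $k$,

$$
E[W_{\hat\jmath k}]\le\log E\big[e^{W_{\hat\jmath k}}\big]\le\log\sum_{j=1}^pE\big[e^{W_{jk}}\big]\le\log p .
$$

Convexity of the squared norm now yields

$$
E\big[\|\bar f-f\|_H^2\big]\le\frac1K\sum_{k}E[r_{\hat\jmath k}]\le\frac{1+a}{K}\,E\Big[\sum_k\hat r_{\hat\jmath k}\Big]+\frac{1+a}{\lambda}\,\frac{\log p}{n_V}.
$$

By (2), $\hat\jmath$ minimizes $\sum_k\hat r_{jk}$, since the subtracted loss of $f$ does not depend on $j$. So for every $j$, the last expectation is at most $\sum_kE[\hat r_{jk}]=K\,E[\|\hat f_j^{(n_T)}-f\|_H^2]$. This proves (3). ■

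### A.2 Proof of Proposition 2.1

Let $c=M/2$, let $\nu$ be Lebesgue measure divided by $c$, and let $X$ and $Y$ be independent and uniform on $[0,1)$. Then $f(y|x)=c\,\mathbf 1\{0\le y<1\}$. For $l\ge1$ define

$$
\rho_l(y):=(-1)^{\lfloor2^ly\rfloor}\mathbf 1\{0\le y<l\},\qquad
\phi_1:=\sqrt c\,\mathbf 1_{[0,1)},\qquad
\phi_{2l}:=\sqrt{c/l}\,\rho_l .
$$

The functions $\phi_1,\phi_2,\phi_4,\dots$ are orthonormal, because the Rademacher functions have mean zero and are mutually orthogonal on each interval between consecutive integers. Their orthogonal complement is separable and infinite-dimensional. Let $\phi_3,\phi_5,\dots$ be an orthonormal basis of it.

Take the nonrandom candidates $\hat f_j=f$ for $j<p=2L$, and

$$
\hat f_p(y|x)=f(y|x)+c\,s(x)\rho_L(y),\qquad
s(x):=\begin{cases}1,&x<1/n,\\ 1/(nL),&x\ge1/n.\end{cases}
$$

They have the form (1), are bounded by $M$, and integrate to one. They are nonnegative when $L=1$. The oracle risk is zero, while

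$$
G_{\hat f_p}(y,x)=cL\,s^2(x)-2c\,s(x)\rho_L(y),\qquad
\|\hat f_p-f\|_H^2=cL\,E[s^2(X)]\ge\frac{cL}n .
$$

Let $A$ be the event that every $X_i\ge1/n$ and $\sum_i\rho_L(Y_i)\ge1$. The $\rho_L(Y_i)$ are independent fair signs, so their sum is symmetric and vanishes with probability at most $1/2$. Since $n\ge2$,

$$
P(A)\ge\frac14\Big(1-\frac1n\Big)^n\ge\frac1{16}.
$$

On $A$,

$$
\sum_{i=1}^nG_{\hat f_p}(Y_i,X_i)=\frac c{nL}\Big(1-2\sum_{i=1}^n\rho_L(Y_i)\Big)<0,
$$

whereas every other candidate has excess loss zero. Hence $\bar f=\hat f_p$ on $A$, and the risk is at least $cL/(16n)=ML/(32n)$. ■

### A.3 Proof of Theorem 2.2

Define $\lambda$ by (4) with $B=M$, and put $\kappa:=\lambda(1-4\lambda M)\in(0,\lambda)$. Fix $g$ of the form (1) with $|g|\le M$. Keep the notation of Section A.1, and let $d':=\int(\Pi g-f)^2d\nu$.

Since $f(\cdot|X)\in S$, we have $d'\le d$. The function $\min(\Pi g,M)$ lies in $S$ and is no farther from $g$ than $\Pi g$ is, so $\Pi g\le M$ by uniqueness of the projection. As $\Pi g$ and $f$ are nonnegative,

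$$
d'\le\int(\Pi g)^2d\nu+\int f^2d\nu\le2M.
$$

The first inequality in (5) did not use the bound on $\int g^2d\nu$. Combining it with $1+t\le e^t$, and with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, gives

$$
E\big[e^{-\lambda G_g}\,\big|\,X\big]\le e^{-u}(1+u-\kappa d)\le e^{-\kappa d'}\le1-\kappa(1-\lambda M)d'\le1-\frac{\lambda d'}{1+a}.
$$

Thus the inequality in (6) holds with $\|\Pi g-f\|_H^2$ on its right side. The equality in (6) is unchanged, with the value $+\infty$ allowed, because $G_g\ge-3M$.

We may assume that the minimum in (3) is finite and attained at $j$. Each $\hat r_{\hat\jmath k}$ is then integrable, since it is at least $-3M$ and $\sum_k\hat r_{\hat\jmath k}\le\sum_k\hat r_{jk}$. Step 2 of Section A.1 now applies, with $\|\Pi\hat f_{jk}-f\|_H^2$ replacing $r_{jk}$ in $W_{jk}$ and in the convexity bound. ■

## References

Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. *Bernoulli* **23(1)**, 219–248.

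Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press.

Dalalyan, A. S. and Tsybakov, A. B. (2012). Mirror averaging with sparsity priors. *Bernoulli* **18(3)**, 914–944.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Annals of Statistics* **14**, 1612–1618.

Grünwald, P. D., Pérez-Ortiz, M. F., and Mhammedi, Z. (2023). Exponential stochastic inequality. *arXiv preprint arXiv:2304.14217.*

Izbicki, R. and Lee, A. B. (2017). Converting high-dimensional regression to high-dimensional conditional density estimation. *Electronic Journal of Statistics* **11(2)**, 2800–2831.

Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *Annals of Statistics* **36(5)**, 2183–2206.

Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics* **6**, 1803–1837.

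van der Vaart, A. W., Dudoit, S., and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* **24(3)**, 351–371.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D., and Williamson, R. C. (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research* **16**, 1793–1861.

Wu, X., Manton, J. H., Aickelin, U., and Zhu, J. (2022). Fast rate generalization error bounds: Variations on a theme. *arXiv preprint arXiv:2205.03131.*

Zhang, L. Z. (2023). High-dimensional conditional density estimation and continuous difference-in-differences. Working Paper, University of California, Los Angeles, version of September 26.
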